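\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.8truecm]{geometry}

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\O{\Omega}
\def\F{\mathcal{F}}
\def\HH{\mathcal{H}}
\def\CC{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\inte}{int}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\title[Optimal shapes with infinite perimeter]{Optimal shapes with infinite perimeter for smooth convex integral functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
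We study shape optimization problems for integral functionals with a vector valued state. For scalar states, optimal domains have finite perimeter under very weak assumptions. We show that for systems this fails even for the functional $\int G(\nabla u)\,dx+|\{u\ne0\}|$, with $G$ smooth and uniformly convex. For every $d\ge3$ and $0<s<d$ we find such a functional on a ball of $\R^d$, and a smooth boundary datum, for which the minimizer is unique and Lipschitz and the free boundary is singular on a Cantor set of dimension $s$. If $s\ge d-1$ the optimal domain has infinite perimeter. We also prove that a fractional perimeter of some small order is always finite. By the examples, no order works for all functionals.
\end{abstract}

\maketitle

\textbf{Keywords:} shape optimization, vectorial Bernoulli problem, finite perimeter, singular set, null Lagrangians.

\textbf{2020 Mathematics Subject Classification:} 49Q10, 35R35, 49N60, 35J47

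\section{Introduction}\label{sintr}

This paper is about the boundary of the solutions of the problem
\be\label{pb}
\min\big\{\F(\O)\ :\ \O\subset D\big\},\qquad
\F(\O)=\min\Big\{\int_\O f(x,u,\nabla u)\,dx\ :\ u\in W^{1,p}_0(\O;\R^m)\Big\},
\ee
where $D$ is a bounded domain of $\R^d$ and $f(x,0,0)>0$, so that volume has a cost. The local model for \eqref{pb} is the Bernoulli functional
\be\label{J}
J(u)=\int_{B_1}G(\nabla u)\,dx+\big|\{u\ne0\}\cap B_1\big|,
\ee
minimized under a Dirichlet condition.

When $m=1$, Buttazzo and Shrivastava \cite{bs}, adapting a truncation argument of Bucur \cite{bu}, showed that optimal domains have finite perimeter. They need growth conditions and a Lipschitz dependence on $u$, but no smoothness in $x$ or in $\nabla u$. For nonnegative minimizers of \eqref{J} much more is known, starting from the work of Alt and Caffarelli \cite{ac}. If $G$ is smooth and uniformly convex, De Rosa, Neumayer and Yu \cite{dny} proved that the free boundary is regular outside a set of dimension less than $d-2$.

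When $m>1$ there is a rich theory for $G(\xi)=|\xi|^2$; see \cite{csy,kl,mtv} and the survey \cite{tv}. In particular the perimeter is again locally finite \cite{mtv}. For recent work on the regularity of the state in vectorial problems we refer to \cite{dhn}. The truncation argument, however, does not adapt to a general coupling of the components. One may still expect its conclusion to hold, at least for smooth and uniformly convex $G$. Indeed, without the volume term, minimizers are singular only on sets of dimension at most $d-2$, which are invisible to the perimeter.

Our main result, Theorem \ref{main}, says that this expectation is wrong in every dimension $d\ge3$. The singular set of the free boundary of a minimizer of \eqref{J} can have any dimension $s\in(0,d)$. For $s\ge d-1$ the perimeter is infinite, and for $s>d-1$ the singular part of the free boundary has a larger dimension than the regular part. The integrand is autonomous, smooth and uniformly convex. The minimizer is unique, Lipschitz, and smooth where it does not vanish. In Theorem \ref{shape} we give the same example in the form \eqref{pb}. We do not know of any earlier minimizing free boundary of dimension larger than $d-1$ for a functional of this kind.

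What remains true for systems is the content of Theorem \ref{tfrac}: under growth conditions alone, optimal domains have a finite fractional perimeter of some order, which depends on the growth constants. The examples show that this dependence cannot be removed.

We build the map first and the integrand afterwards, as in the singular minimizers of Ne\v cas \cite{ne}, \v Sver\'ak and Yan \cite{sy}, and Mooney and Savin \cite{ms}. Since $J$ is not convex, the Euler--Lagrange equations do not give minimality. We obtain it from a quadratic null Lagrangian that is positive on the differences of the gradients taken by the map outside its zero set. Sets of matrices of this type appear in \cite{sv}, and our criterion is a smooth and uniformly convex variant of Fitzpatrick's representation of monotone operators \cite{fi}.

The map repeats a single cell, which contains a spherical hole and many smaller cells. Near the hole it is modelled on the gradient of the Newtonian potential of a ball; see \cite{siv} for ellipsoidal zero sets in the case of the Dirichlet energy. Runge's theorem places the small cells densely inside the large one. A failure of unique continuation, of the kind discovered by Pli\'s \cite{pl}, makes all the cells identical. Finally, a change of gauge available for $d\ge3$ makes the map vanish on all the holes at once.

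\section{Setting of the problem and main results}\label{sset}

The competitors in \eqref{pb} are the quasi open subsets of $D$, as in \cite{bs}, and functions of $W^{1,p}_0(\O;\R^m)$ are extended by zero. We write $B_r$ for the open ball of radius $r$ centered at the origin. Vectors and matrices carry the Euclidean norm, and $c,C$ are positive constants that may change from line to line. For $0<\sigma<1$ the fractional perimeter of $\O$ is
$$P_\sigma(\O)=\int_\O\int_{\R^d\setminus\O}|x-y|^{-d-\sigma}\,dy\,dx.$$
We call $G:\R^{m\times d}\to\R$ a {\it regular integrand} if
$$G\in C^\infty,\qquad G(0)=0,\qquad DG(0)=0,\qquad cI\le D^2G\le CI\quad\hbox{on }\R^{m\times d}.$$

\begin{theo}\label{main}
Let $d\ge3$ and $0<s<d$. There exist an integer $m$, a regular integrand $G$ and a Lipschitz map $U:\overline B_1\to\R^m$ with the following properties.
\begin{itemize}
\item[(i)] $U$ is the unique minimizer of $J$ in $U+W^{1,2}_0(B_1;\R^m)$.
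\item[(ii)] The set $K=\{U=0\}$ is a compact subset of $B_1$, and $U$ is smooth on $\overline B_1\setminus K$. The set $K$ is the disjoint union of countably many closed balls and of a Cantor set $\CC$ with $0<\HH^s(\CC)<\infty$. The singular set of the free boundary $\partial K$ is $\CC$.
\item[(iii)] If $s\ge d-1$, the open set $\O=B_1\setminus K$ has infinite perimeter in $B_1$, and $\partial K$ has Hausdorff dimension $s$. If $s>d-1$, then also $P_\sigma(\O)=\infty$ for all $\sigma\in[d-s,1)$.
\end{itemize}
\end{theo}

\begin{theo}\label{shape}
Let $d,s,m,G,K$ be as in Theorem \ref{main}, and let $D=B_2$ and $p=2$. There exists an integrand
\be\label{fform}
f(x,u,\xi)=H(x,\xi)+\kappa(x)|u|^2-w(x)\cdot u,
\ee
smooth up to $\partial D$, with $\kappa\ge0$, $H\ge c(1+|\xi|^2)$ and $cI\le D^2_\xi H\le CI$, such that $f=G(\xi)+1$ for $x\in B_1$ and $D\setminus K$ is, up to sets of measure zero, the unique solution of \eqref{pb}.
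\end{theo}

\begin{rema}
For $m=1$ every integrand of this form gives optimal domains of finite perimeter. This follows from the proof of \cite[Theorem 5.1]{bs}, which uses the lower bound on $f$ only for small values of $u$.
\end{rema}

\section{Cases when a given map is optimal}\label{scrit}

A {\it null form} on $\R^{m\times d}$ is a linear combination $q$ of $2\times2$ minors. The integral of $q(\nabla v)$ over a ball depends only on the trace of $v\in W^{1,2}$. We say that a compact set $\Gamma\subset\R^{m\times d}$ is {\it $q$-elliptic} if:
\begin{itemize}
\item[(e1)] $q(\xi-\xi')>0$ for all distinct $\xi,\xi'\in\Gamma$;
\item[(e2)] near each $\xi\in\Gamma$, the set $\Gamma$ is contained in a smooth submanifold, and $q$ is positive definite on the tangent space of this submanifold at $\xi$.
\end{itemize}

\begin{prop}\label{pconv}
If $\Gamma$ is $q$-elliptic, there exists a smooth function $W$ on $\R^{m\times d}$ such that $cI\le D^2W\le CI$, $W\ge q$ and $\{W=q\}=\Gamma$.
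\end{prop}

\begin{proof}
Cover $\Gamma$ with finitely many open balls $O_i$ centered on $\Gamma$. We take them so small that, on the doubled ball $2O_i$, the nearest point projection $\pi_i$ onto the submanifold of (e2) is smooth, fixes the points of $\Gamma$, and satisfies $q(\pi_i\xi-\pi_i\xi')\ge c|\pi_i\xi-\pi_i\xi'|^2$. Set
$$e(\xi)=e_0(\xi)+\sum_i\theta_i(\xi)|\xi-\pi_i\xi|^2.$$
Here $0\le\theta_i\in C^\infty_c(2O_i)$ equals $1$ on $O_i$, and $e_0\ge0$ is smooth, vanishes exactly on $\Gamma$, and equals $|\xi|^2$ for large $|\xi|$. There are $\lambda,c_1>0$ such that
\be\label{two}
q(\xi-\xi')+\lambda\big(e(\xi)+e(\xi')\big)\ge2c_1|\xi-\xi'|^2\qquad\hbox{for all }\xi,\xi'.
\ee
On $O_i\times O_i$ this follows from Young's inequality. Near the remaining compact part of $\Gamma\times\Gamma$ it follows from (e1). Elsewhere we have $e(\xi)+e(\xi')\ge c(1+|\xi|^2+|\xi'|^2)$, and it is enough to take $\lambda$ large.

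Let $W_0=q+2\lambda e$ and $V=W_0-c_1|\cdot|^2$, and let $W_1-c_1|\cdot|^2$ be the convex envelope of $V$. Thus
$$W_1(\xi)=\inf\sum_it_i\big(W_0(\xi_i)-c_1|\xi_i-\xi|^2\big),$$
the infimum being over all convex combinations $\xi=\sum_it_i\xi_i$. By \eqref{two},
$$\sum_it_iq(\xi_i)-q(\xi)=\frac12\sum_{i,j}t_it_jq(\xi_i-\xi_j)\ge\sum_it_i\big(2c_1|\xi_i-\xi|^2-\lambda e(\xi_i)\big).$$
Hence $W_1(\xi)-q(\xi)\ge\min_{\xi'}\big(c_1|\xi'-\xi|^2+\lambda e(\xi')\big)$. As $W_1\le W_0$, we get $W_1\ge q$ with equality exactly on $\Gamma$. In the sense of distributions $2c_1I\le D^2W_1\le CI$; the upper bound follows from $D^2W_0\le CI$ by translating all the $\xi_i$ by the same vector.

Next, $W_1=W_0$ near $\Gamma$. Indeed, for $\xi\in\Gamma$ inequality \eqref{two} gives
$$V(\xi')-V(\xi)-DV(\xi)(\xi'-\xi)\ge c_1|\xi'-\xi|^2\qquad\hbox{for all }\xi'.$$
So $V$ is convex on the ball of center $\xi$ and some radius $r$. If the point of tangency is moved from $\xi$ by at most $\eps$, the tangent plane changes at $\xi'$ by at most $C\eps(1+|\xi'-\xi|)$. For small $\eps$ it therefore stays below $V$, both for $|\xi'-\xi|<r$ and for $|\xi'-\xi|\ge r$.

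It remains to smooth $W_1$ away from $\Gamma$, which we do as in \cite{gh}. Let $0\le\theta\le1$ be a cutoff equal to $1$ near $\Gamma$, with compact support in the interior of $\{W_1=W_0\}$. Let $W_1^\eps$ be the convolution of $W_1$ with an even mollifier, and set $W=\theta W_1+(1-\theta)W_1^\eps$. Jensen's inequality gives $W\ge W_1$. Since $W_1^\eps\to W_1$ in $C^2$ on the support of $\theta$, the bounds on $D^2W$ hold for small $\eps$.
\end{proof}

\begin{prop}\label{pcrit}
Let $\Gamma$ be $q$-elliptic, with $0\notin\Gamma$. There is a regular integrand $G$ with the following property. If $U\in W^{1,2}(B_1;\R^m)$ satisfies
\be\label{incl}
\nabla U\in\Gamma\quad\hbox{a.e. in }\{U\ne0\},
\ee
then the minimizers of $J$ in $U+W^{1,2}_0(B_1;\R^m)$ are exactly the maps of this class that satisfy \eqref{incl}.
\end{prop}

\begin{proof}
With $W$ as above we have $W(0)>0$. Define
$$G(\xi)=\frac{W(\xi)-W(0)-DW(0)\xi}{W(0)},\qquad E=\frac{W-q}{W(0)},\qquad L(\xi)=\frac{q(\xi)-DW(0)\xi}{W(0)}.$$
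Then $G+1=E+L$. Since $\nabla v=0$ a.e. in $\{v=0\}$ and $G(0)=L(0)=0$,
$$J(v)=\int_{\{v\ne0\}}E(\nabla v)\,dx+\int_{B_1}L(\nabla v)\,dx.$$
The last integral depends only on the trace of $v$, while $E\ge0$ vanishes exactly on $\Gamma$.
\end{proof}

No sign is required of $q(\xi-0)$ for $\xi\in\Gamma$. This is what allows the holes $\{U=0\}$ to sustain oscillations of $\nabla U$ at every scale.

\section{Some auxiliary constructions}\label{saux}

In Sections \ref{saux}--\ref{suniq} we assume $d\ge3$. On $d\times d$ matrices we use the null form
$$q_0(\xi)=\tr(\xi^2)-(\tr\xi)^2.$$
On a finite list $X$ of such matrices, $q_0(X)$ denotes the sum of the values on the entries, and $\tr X$ the list of the traces. If the matrices are symmetric, then
\be\label{sym}
q_0(X)=|X|^2-|\tr X|^2.
\ee
Our gradients will be even functions of the point, so we measure distances by
$$\varrho(y,y')=\min\{|y-y'|,|y+y'|\}.$$

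\begin{lemm}\label{lrad}
There is a smooth function $\psi$ on $(0,\infty)$, with $\psi=r^{-d}$ on $(0,1]$, $\psi'<0$ on $(0,2)$ and $\psi=0$ on $[2,\infty)$, such that the field $Y(y)=\psi(|y|)y$ satisfies
$$q_0\big(\nabla Y(y)-\nabla Y(y')\big)\ge0\qquad\hbox{for all }y,y'\ne0.$$
The left-hand side is at least $c\varrho(y,y')^2$ when $y$ and $y'$ vary in compact subsets of $B_2\setminus\{0\}$ and $\R^d\setminus\{0\}$ respectively.
\end{lemm}

\begin{proof}
Choose a smooth $g$ with $g=dr^{-d}$ on $(0,1]$, $g'<0$ on $(0,2)$, $g=0$ on $[2,\infty)$ and $\int_1^2g(t)t^{d/2-1}dt=2$. This is possible because $d\int_1^2t^{d/2-1}dt=2(2^{d/2}-1)>2$. Set
$$\psi(r)=\frac12r^{-d/2}\int_r^\infty g(t)t^{d/2-1}\,dt.$$
Then $\psi=r^{-d}$ on $(0,1]$, and $b=-r\psi'=(g+d\psi)/2$ is positive on $(0,2)$. Let $r=|y|$, $t=|y'|$, and let $\vartheta$ be the angle between $y$ and $y'$. From $\nabla Y=\psi I-b\,y\otimes y/r^2$ and $g=2b-d\psi$ one computes
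$$q_0\big(\nabla Y(y)-\nabla Y(y')\big)=(d-1)\big(\psi(r)-\psi(t)\big)\big(g(r)-g(t)\big)+2b(r)b(t)\sin^2\vartheta.$$
Both terms are nonnegative. On the given compact sets the first is at least $c(r-t)^2$, and the second is at least $c\sin^2\vartheta$ when $t$ is close to $r$.
\end{proof}

The next lemma is an example in the spirit of \cite{pl}. We include a proof because we need the strict inequality in (a) and the smallness in (c).

\begin{lemm}\label{lplis}
There exist a smooth map $\phi:\R^3\to\C^4$ of the variables $(t,y_1,y_2)$, a vector $\omega\in\R^2\setminus\{0\}$ and $\tau>0$ such that:
\begin{itemize}
\item[(a)] $\phi=0$ for $t\le0$, and $|\Delta\phi|<|D^2\phi|$ for $t>0$;
\item[(b)] $\phi=(e^{|\omega|t+i\omega\cdot y},0,0,0)$ for $t\ge1$, and $\phi$ and its derivatives are bounded for $t\le1$;
\item[(c)] $\Delta\phi=A\,D^2\phi$ for $t<\tau$, where $A$ is a smooth field of linear maps of operator norm at most $1/2$, which vanishes for $t\le-1/2$.
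\end{itemize}
\end{lemm}

\begin{proof}
Fix a large even integer $n_0$. Let $t_n=n^{-1/2}$, and for $n\ge n_0$ let $a_n=t_{n-2}$ and $k_n=\exp(n^{1/5})$. On $I_n=[t_{n+1},t_{n-1}]$ define
$$g_n=(a_n-t)^{1/2},\qquad\mu_n=k_n\big(1+a_n^2+g_n/4\big)^{1/2},$$
$$E_n=c_n\exp\Big(\int_{t_n}^t\mu_n+ik_n(y_1+a_ny_2)\Big),\qquad V_n=(E_n,g_nE_n).$$
The constants $c_n>0$ are chosen so that $|E_n|=|E_{n+1}|$ at the midpoint of $[t_{n+1},t_n]$. Consider the operator
$$\mathcal L(V^1,V^2)=\tfrac14\big(-\partial_1^2V^2,\ t\partial_1^2V^1-\partial_1\partial_2V^1\big),$$
where $\partial_i=\partial/\partial y_i$. We have $\mathcal LV_n=\frac14k_n^2g_nV_n$, and so
$$(\Delta-\mathcal L)V_n=b_n(t)\,\partial_1^2E_n,\qquad b_n=-k_n^{-2}\big(\mu_n',\ g_n\mu_n'+2g_n'\mu_n+g_n''\big).$$
Since $g_n$ is comparable to $n^{-3/4}$, the function $b_n$ and its derivatives are $O(n^C/k_n)$. In such estimates $C$ depends on the order of the derivative.

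On $[t_{n+1},t_n]$ we have $g_n-g_{n+1}=(a_n-a_{n+1})/(g_n+g_{n+1})\ge cn^{-3/4}$, while $k_{n+1}/k_n=1+O(n^{-4/5})$. Hence $\mu_n-\mu_{n+1}\ge ck_nn^{-3/4}$ there. With $\eps_n=\exp(-ck_nn^{-9/4})$ it follows that
\be\label{dom}
\begin{aligned}
|E_n|&\le\eps_n|E_{n+1}|&&\hbox{on the lower third of }[t_{n+1},t_n],\\
|E_{n+1}|&\le\eps_n|E_n|&&\hbox{on the upper third of }[t_{n+1},t_n].
\end{aligned}
\ee
As $|E_n|$ increases in $t$ at a rate at least $k_n$, we also get
\be\label{dec}
\max_{I_{n+1}}|E_{n+1}|\le|E_n|\big|_{t=t_n}\le\exp(-ck_nn^{-3/2})\max_{I_n}|E_n|.
\ee

Let $\chi_n(t)$ be a cutoff supported inside $I_n$, at distance at least $cn^{-3/2}$ from its ends, with derivatives $O(n^C)$. We take it equal to $1$ on $I_n$ except on the lower third of $[t_{n+1},t_n]$ and the upper third of $[t_n,t_{n-1}]$. The first mode is instead continued to all $t\ge t_{n_0}$. There we set $\chi_{n_0}=1$, and in all the formulas we multiply $g_{n_0}$ by a cutoff, with derivatives $O(n_0^C)$, that goes from $1$ at $t_{n_0}$ to $0$ at $t_{n_0-1}$. Define
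$$\phi=\Big(\sum_{n\text{ even}}\chi_nV_n,\ \sum_{n\text{ odd}}\chi_nV_n\Big).$$
The terms of each sum have disjoint supports. By \eqref{dec}, $\phi$ extends smoothly by zero to $t\le0$. Property (b) holds with $\omega=k_{n_0}(1,a_{n_0})$ and a suitable $c_{n_0}$. For each $t>0$ some $\chi_n$ equals $1$, so $D^2\phi\ne0$. For $t\ge t_{n_0}$ only the first mode is present, and
$$|\Delta\phi|\le C\big(n_0^{-3/4}+n_0^C/k_{n_0}\big)|\partial_1^2E_{n_0}|<|D^2\phi|.$$

It remains to prove (c) with $\tau=t_{n_0}$; this also completes (a). For $t<\tau$,
$$(\Delta-\mathcal L)(\chi_nV_n)=b_n\,\partial_1^2(\chi_nE_n)+r_n(t)E_n,$$
where $r_n$ is supported in the support of $\chi_n'$ and is $O(k_n^C)$ with its derivatives. We cut $b_n$ off between the support of $\chi_n$ and the ends of $I_n$, which preserves its bounds. On each of the two thirds where $r_n$ lives, the other mode $n'=n\pm1$ has $\chi_{n'}=1$, and we write
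$$r_nE_n=-\frac{r_nE_n}{k_{n'}^2E_{n'}}\,\partial_1^2(\chi_{n'}E_{n'}).$$
By \eqref{dom} this coefficient and its derivatives are $O\big(k_n^C\exp(-ck_nn^{-9/4})\big)$. Therefore $\Delta\phi=(\mathcal L\oplus\mathcal L)\phi+\tilde A\,D^2\phi$, where $\tilde A$ is smooth, tends to zero with all derivatives as $t\downarrow0$, and is uniformly small if $n_0$ is large. Extend $\tilde A$ by zero to $t\le0$. We have $|\mathcal LV|\le\frac{\sqrt2}4|D^2V|$ for $|t|\le1$, so (c) follows after cutting off the coefficients in the region $t<0$, where $\phi=0$.
\end{proof}

\begin{lemm}\label{lcube}
There exist a cube $Q=[-\ell,\ell]^d\subset B_{1/2}$, an integer $\nu$ and an odd smooth map $\Phi:\R^d\to\R^\nu$ such that:
\begin{itemize}
\item[(a)] $\Phi=0$ on $Q$, and $q_0(D^2\Phi)>0$ outside $Q$;
\item[(b)] outside $B_1$, $\Phi$ coincides with an odd entire harmonic map $\Phi_\infty$, which satisfies $|D^2\Phi_\infty(z)-D^2\Phi_\infty(z')|\ge c|z-z'|$;
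\item[(c)] near $Q$ we have $\Delta\Phi=A\,D^2\Phi$, with $A$ smooth and of operator norm at most $1/2$.
\end{itemize}
\end{lemm}

\begin{proof}
Identify $\C^4$ with $\R^8$. With indices modulo $d$, define $\Psi=(\Psi_1,\dots,\Psi_d)$ by
$$\Psi_i(z)=\phi(z_i-1,z_{i+1},z_{i+2})-\phi(-z_i-1,-z_{i+1},-z_{i+2}).$$
The two terms have disjoint supports, so $\Psi$ satisfies (a) and (c) for the cube $[-1,1]^d$. Let $\Psi_\infty$ be given by the same formula, with $\phi$ replaced by the exponential of Lemma \ref{lplis}(b). It is harmonic, $|D^2\Psi_\infty|\ge ce^{c|z|}$ for large $|z|$, and $\Psi-\Psi_\infty$ is bounded with its derivatives.

Let the components of $P$ be a basis of the homogeneous harmonic cubics; then $z\mapsto D^2P(z)$ is linear and injective. Let $\eta_R=\eta(\cdot/R)$, where $\eta$ is a radial cutoff equal to $1$ on $B_{1/2}$ and to $0$ outside $B_1$. Set
$$\Phi=\big(\Psi_\infty+\eta_R(\Psi-\Psi_\infty),\ (1-\eta_R)P\big).$$
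For large $R$, on $B_R\setminus B_{R/2}$ we have $|\Delta\Phi|\le CR<|D^2\Phi|$. Outside $B_R$ the map equals $(\Psi_\infty,P)$. It now suffices to rescale the variable by $R$.
\end{proof}

The last lemma says that $q_0(\nabla u)$ can be computed, by a null form, from the gradients of the fields $u^ae_k-\nabla\beta^{ak}$, whatever the functions $\beta^{ak}$ are.

\begin{lemm}\label{lgauge}
There is a null form $\hat q$ on $\R^{d^3\times d}$ with the following property. Let $\xi\in\R^{d\times d}$ have rows $\xi^a$, let $B^{ak}$ be symmetric $d\times d$ matrices, and let $\zeta$ have rows
$$\zeta^{akl}=\delta_{kl}\xi^a-B^{ak}e_l,\qquad1\le a,k,l\le d.$$
Then $\hat q(\zeta)=q_0(\xi)$. Moreover $\zeta=0$ only if $\xi=0$.
\end{lemm}

\begin{proof}
Fix $a<b$ and a third index $n$. Write $[\cdot,\cdot,\cdot]$ for the determinant formed with the entries $a,b,n$ of three vectors, and let $k,l$ run over $\{a,b,n\}$. For a symmetric $B$ and any vector $\omega$ we have $\sum_l[Be_l,\omega,e_l]=0$. Using this twice,
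$$\sum_{k,l}[\zeta^{akl},\zeta^{bnk},e_l]=\sum_k[\xi^a,\zeta^{bnk},e_k]=[\xi^a,\xi^b,e_n]=\xi^a_a\xi^b_b-\xi^a_b\xi^b_a.$$
The left-hand side is a null form in $\zeta$. Summing over $a<b$ and multiplying by $-2$ gives $\hat q$. If $\zeta=0$, then $\xi^a\otimes e_k=B^{ak}$ is symmetric for every $k$, so $\xi^a=0$.
\end{proof}

\section{Optimal domains that do not have finite perimeter}\label{scon}

Fix $0<s<d$, and let $Q,\ell,\Phi$ be as in Lemma \ref{lcube}. For an integer $N$ put $\rho=(2N)^{-1/s}$. Since $N\rho^d\to0$, for $N$ large there are points $x_j$, with $j=\pm1,\dots,\pm N$ and $x_{-j}=-x_j$, such that the closed balls $\overline B_{6\rho}(x_j)$ are disjoint and contained in $B_{\ell/6}$. Choose $r_0>0$ so that $\overline B_{2r_0}$ meets none of them. With $S_jz=x_j+\rho z$, define the {\it cell} and its {\it seams} by
$$Z=Q\setminus\Big(B_{r_0}\cup\bigcup_jS_j(\inte Q)\Big),\qquad\Sigma=\partial Q\cup\bigcup_jS_j(\partial Q).$$
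We also use the increasing family of compact sets
$$M_t=\{\ell/t\le|y|\le1\}\cup\bigcup_j\overline B_{t\rho}(x_j),\qquad1\le t\le6,$$
all of which contain $\Sigma$.

Let $T$ be an odd smooth map and $q$ a null form. We say that $(T,q)$ {\it separates} a set $Z'\subset Z$ if for every compact $Z''\subset Z'\setminus\Sigma$ there is $c>0$ such that
\be\label{sep}
q\big(\nabla T(y)-\nabla T(y')\big)\ge c\varrho(y,y')^2\qquad\hbox{for }y\in Z'',\ y'\in Z'.
\ee

\begin{prop}\label{pcell}
There exist an integer $m$, an odd smooth map $T:Z\to\R^m$ and a null form $q$ such that:
\begin{itemize}
\item[(a)] $T$ vanishes exactly on $\partial B_{r_0}$;
\item[(b)] for each $j$, the map $z\mapsto\rho^{-1}T(S_jz)$ on $\overline B_2\setminus Q$ is a smooth continuation of $T$ across $\partial Q$;
\item[(c)] $\Gamma=\nabla T(Z)$ is $q$-elliptic and does not contain $0$.
\end{itemize}
\end{prop}

\begin{proof}
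{\it Step 1: the map near the seams.} Let $v_1,\dots,v_N$ be the canonical basis of $\R^N$ and $v_{-j}=-v_j$. For a large $\Lambda$ and $\ell/6\le|z|\le6$ set
$$T_j(z)=\big(\Lambda Y(z),\ v_j\otimes\nabla\Phi(z)\big),\qquad X_j=\nabla T_j.$$
Then $X_{-j}(-z)=X_j(z)$, and on $Q$ the map $T_j$ does not depend on $j$. We claim that $q_0\big(X_j(z)-X_i(z')\big)$ is at least
\be\label{neck}
\begin{cases}
c\varrho(z,z')^2&\hbox{if }z\in Q,\\
c|z-z'|^2&\hbox{if }z\notin Q,\ i=j,\\
c&\hbox{if }z\notin Q,\ i\ne\pm j,
\end{cases}
\ee
where in the last two cases $c$ depends on a lower bound for the distance from $z$ to $Q$.

Put $a=q_0(D^2\Phi)\ge0$. By Lemma \ref{lrad} the first block gives a nonnegative contribution, which is at least $c\Lambda^2\varrho(z,z')^2$ if one of the two points is in $B_1$. If $i\ne\pm j$ the second block gives $a(z)+a(z')$, and the claim follows. The case $i=-j$ reduces to $i=j$ on replacing $z'$ by $-z'$. So let $i=j$. If neither point is in $B_1$, we use Lemma \ref{lcube}(b) and \eqref{sym}. Otherwise, when $\varrho=|z-z'|$ the second block gives at least $-C\varrho^2$. When $\varrho=|z+z'|$, by the parallelogram law and the oddness of $D^2\Phi$ it gives
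$$2a(z)+2a(z')-q_0\big(D^2\Phi(z)-D^2\Phi(-z')\big)\ge2a(z)-C\varrho^2.$$
Fixing $\Lambda$ large we obtain \eqref{neck}.

Define an odd map $T^0$ on $Z\cap M_5$ by
$$T^0(y)=(\Lambda Y(y),0)\quad\hbox{for }|y|\ge\ell/5,\qquad T^0(S_jz)=\rho T_j(z)\quad\hbox{for }|z|\le5.$$
Then $(T^0,q_0)$ separates $Z\cap M_5$. For two points in the balls this follows from the last two lines of \eqref{neck} and from evenness. For two points in the outer part it is the first line. For an outer point $y$ and a point $S_jz$, the first line gives the bound $c\varrho(y,z)^2$. Here $y\in Q$ and $z\notin\inte Q$, so $\varrho(y,z)\ge c$ as long as one of $y,z$ stays away from $\partial Q$.

\smallskip
{\it Step 2: harmonic gluing.} We use Runge's theorem for harmonic functions \cite[Chapter 1]{ga}: if $M\subset\R^d\setminus\{0\}$ is compact and every bounded component of $\R^d\setminus M$ contains the origin, then any function harmonic near $M$ is a uniform limit on $M$ of functions harmonic in $\R^d\setminus\{0\}$. The derivatives then converge locally uniformly in the interior of $M$. For a symmetric $M$ and even data, the approximations can be taken even.

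Let $h_0$ be the even harmonic map, defined near $M_6$, given by
$$h_0(y)=\Big(\frac{\Lambda|y|^{2-d}}{2-d},0\Big)\ \hbox{ on the shell},\qquad h_0(S_jz)=\big(0,\rho^2v_j\otimes\Phi_\infty(z)\big)\ \hbox{ on the balls}.$$
Then $\nabla h_0=T^0$ on $M_5\setminus M_2$. Given a small $\eps>0$, there are even vector valued maps $h,\tilde h$, harmonic in $\R^d\setminus\{0\}$, such that
\be\label{runge}
\|h-h_0\|_{C^3(M_5)}\le\eps,\qquad\|\tilde h\|_{C^3(M_4)}\le\eps,\qquad|D^2\tilde h|\ge1/\eps\ \hbox{ on }Z\setminus M_5,
\ee
and such that one component of $\tilde h$ is a nonzero multiple of $|y|^{2-d}$. To obtain $\tilde h$, cover the closure of $Z\setminus M_5$ with finitely many balls $O$, so small that the closed doubled balls $\pm2O$ are disjoint from each other, from $M_{9/2}$ and from the origin. To each $O$ we assign a component of $\tilde h$ that approximates $0$ on $M_{9/2}$ and $2y_1y_2/\eps$ on $\pm2O$. We then append a small multiple of $|y|^{2-d}$.

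Fix an even cutoff $\theta$, equal to $0$ on $M_3$ and to $1$ on $B_1\setminus M_4$, and define
$$T^1=\begin{cases}
\big(T^0+\nabla(\theta(h-h_0)),\ \nabla(\theta\tilde h)\big)&\hbox{on }Z\cap M_5,\\
(\nabla h,\nabla\tilde h)&\hbox{on }Z\setminus M_4.
\end{cases}$$
The two definitions agree on the overlap, and $\nabla T^1$ is a list of symmetric matrices. We claim that $(T^1,q_0)$ separates $Z$ if $\eps$ is small. There are three cases for the pair $y,y'$.

Suppose both points are in $M_5$. If both are in $M_3$, nothing has changed since Step 1. Otherwise one of them is in the closure of $M_5\setminus M_3$, a fixed compact subset of $Z\setminus\Sigma$, so \eqref{sep} holds for $T^0$ with $c$ independent of $\eps$. The maps $D^2(\theta(h-h_0))$ and $\Delta(\theta\tilde h)$ are even and $O(\eps)$ in $C^1(M_5)$. By \eqref{sym}, passing from $T^0$ to $T^1$ lowers the left-hand side of \eqref{sep} by at most $C\eps\varrho^2$.

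Suppose neither point is in $M_4$. Then all the matrices are traceless, so each contributes a nonnegative amount. The component $|y|^{2-d}$ contributes at least $c\varrho^2$, by Lemma \ref{lrad}.

Suppose finally that one point is in $M_4$ and the other is outside $M_5$. By \eqref{runge} the difference of the gradients has norm at least $1/\eps-C\eps$. Its trace is bounded independently of $\eps$, so $q_0\ge1$ on it.

This proves the claim, and $\eps$ is now fixed.

\smallskip
{\it Step 3: the hole.} Let $\eta_0$ be a radial cutoff, equal to $0$ on $B_{r_0}$ and to $1$ outside $B_{3r_0/2}$, and set
$$u(y)=y-r_0Y(y/r_0),\qquad T^2=(u,\eta_0T^1).$$
On $Z$ the field $u$ vanishes exactly on $\partial B_{r_0}$. It equals $y$ outside $B_{2r_0}$, and $\dive u=d(1-\psi(r))-r\psi'(r)>0$, where $r=|y|/r_0\ge1$.

For $\Lambda'$ large, $(T^2,\Lambda'q_0\oplus q_0)$ separates $Z$. Indeed, by Lemma \ref{lrad} the contribution of $u$ is always nonnegative, so Step 2 applies when both points are outside $B_{3r_0/2}$. For the other pairs $u$ contributes at least $c\Lambda'\varrho^2$, while the even smooth map $\nabla(\eta_0T^1)$ contributes at least $-C\varrho^2$.

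\smallskip
{\it Step 4: change of gauge.} Near the small cubes $u$ equals $y$, whereas (b) requires $y-x_j$. Let $\eta_1$ be smooth, with $\eta_1=1$ on $[0,2]$, $\eta_1'<0$ on $(2,3)$ and $\eta_1=0$ on $[3,\infty)$. Writing $x_j^a$ for the coordinates of $x_j$, set
$$\beta^{ak}(y)=\sum_jx_j^a\,(y_k-x_j^k)\,\eta_1\big(|y-x_j|/\rho\big),\qquad\chi^{akl}=u^a\delta_{kl}-\partial_l\beta^{ak}.$$
The functions $\beta^{ak}$ are even. We have $\chi=(y-x_j)\otimes I$ on $\overline B_{2\rho}(x_j)$, and $\chi=u\otimes I$ outside the balls $B_{3\rho}(x_j)$. At $y=S_jz$ with $2<|z|<3$,
$$\chi^{akl}=\big(y_a-x_j^a\eta_1(|z|)\big)\delta_{kl}-x_j^a\eta_1'(|z|)\frac{z_kz_l}{|z|}.$$
For an $a$ with $x_j^a\ne0$ this is a multiple of the identity plus a matrix of rank one, so it is not zero. Hence on $Z$ the map $\chi$ vanishes exactly on $\partial B_{r_0}$.

Let $\eta_2$ be an even cutoff that vanishes near $M_1\cup\overline B_{r_0}$ and equals $1$ on $Z\setminus(M_{3/2}\cup B_{3r_0/2})$. We finally define
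$$T=\big(\chi,\ \eta_0T^1,\ \eta_2|y|^2y\big),\qquad q=\Lambda'\hat q\oplus q_0\oplus0.$$
The last block is needed only for uniqueness. Lemma \ref{lgauge}, applied to differences of gradients, shows that the left-hand side of \eqref{sep} is the same as in Step 3. So $(T,q)$ separates $Z$. Property (a) is now clear. For (b), consider the smooth map
$$\widehat T_j(z)=\big(z\otimes I,\ T_j(z),\ 0,\ 0\big).$$
Near $\partial Q$ it equals $T(z)$ for $z\in Q$, and $\rho^{-1}T(S_jz)$ for $z\notin\inte Q$.

\smallskip
{\it Step 5: ellipticity.} Since $\nabla u\ne0$, Lemma \ref{lgauge} gives $0\notin\Gamma$. If one of two points of $Z$ is not in $\Sigma$, condition (e1) for their images follows from \eqref{sep}. If both are in $\Sigma$, by (b) we may take them in $\partial Q$ and use the first line of \eqref{neck}.

To check (e2), let first $y\in Z\setminus\Sigma$. By \eqref{sep}, $\nabla T(y')$ is close to $\nabla T(y)$ only if $y'$ is close to $\pm y$. Letting $y'\to y$ in \eqref{sep} gives $q(\partial_e\nabla T(y))\ge c|e|^2$ for all $e\in\R^d$. This includes $y\in\partial B_{r_0}$, across which the formulas for $T$ extend smoothly. Thus
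\be\label{loc1}
\hbox{$\nabla T$ embeds a neighborhood of $y$, and its image contains $\Gamma$ near $\nabla T(y)$,}
\ee
and (e2) holds at $\nabla T(y)$.

Let now $y\in\partial Q$. By \eqref{sep} and \eqref{neck}, the value $\nabla T(y)$ is taken only at $\pm y$ and at the points $S_j(\pm y)$. By compactness and the identity $X_j(-z)=X_{-j}(z)$,
\be\label{loc2}
\hbox{every point of $\Gamma$ near $\nabla T(y)$ has the form $\nabla\widehat T_j(z)$, with $z$ near $y$.}
\ee
Omitting the constant blocks, by Lemma \ref{lcube}(c) these points belong to
$$\big\{(\Lambda\nabla Y(z),B^1,\dots,B^N)\ :\ z\hbox{ near }y,\ \tr B^i=A(z)B^i\hbox{ for all }i\big\},$$
where each $B^i$ is a list of $\nu$ symmetric matrices. This set is a smooth submanifold: $\nabla Y$ is an immersion at $y$, and $B\mapsto\tr B-A(z)B$ is onto, already on lists of multiples of the identity. At the point $z=y$, $B^i=0$, its tangent vectors are $(\Lambda\partial_e\nabla Y(y),B^1,\dots,B^N)$ with $\tr B^i=A(y)B^i$. On them $q\ge c|e|^2+\frac34\sum_i|B^i|^2$, and (e2) is proved.
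\end{proof}

We now repeat the cell. For a word $\alpha=(j_1,\dots,j_n)$ of length $|\alpha|=n\ge0$, let $S_\alpha=S_{j_1}\circ\dots\circ S_{j_n}$, and set
$$\CC=\bigcap_n\bigcup_{|\alpha|=n}S_\alpha(Q),\qquad K=\CC\cup\bigcup_\alpha S_\alpha(\overline B_{r_0}).$$
Define $U$ on $\overline B_2$ by
$$U(z)=\rho^{-1}T(S_1z)\ \hbox{ for }z\notin Q,\qquad U(S_\alpha y)=\rho^{|\alpha|}T(y)\ \hbox{ for }y\in Z,\qquad U=0\ \hbox{ on }K.$$

\begin{proof}[Proof of Theorem \ref{main}, except for uniqueness]
By Proposition \ref{pcell}, outside the compact set $K$ the map $U$ is smooth and nonzero, with $\nabla U\in\Gamma$. It is continuous on $\overline B_2$, because $T=0$ on $\partial B_{r_0}$ and $|U|\le C\rho^{|\alpha|}$ on $S_\alpha(Q)$. Since $\Gamma$ is bounded, $U$ is Lipschitz. By Proposition \ref{pcrit} it minimizes $J$ for a regular integrand $G$.

The $2N$ cubes $S_j(Q)$ are disjoint and $2N\rho^s=1$, so $0<\HH^s(\CC)<\infty$ by \cite{hu}. Each ball $S_\alpha(\overline B_{r_0})$ is surrounded by the annulus $S_\alpha(B_{2r_0}\setminus\overline B_{r_0})\subset\O$, and the balls accumulate at every point of $\CC$. This gives (ii). There are $\rho^{-ns}$ balls of radius $r_0\rho^n$. Summing over them, the perimeter of $\O$ in $B_1$ is at least $c\sum_n\rho^{n(d-1-s)}$, and $P_\sigma(\O)\ge c\sum_n\rho^{n(d-\sigma-s)}$. This gives (iii).
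\end{proof}

\section{Uniqueness of the optimal domain}\label{suniq}

We begin with a rigidity property of radial fields.

\begin{lemm}\label{lrig}
Let $V(x)=\gamma(|x|)x$ be smooth near $x_0\ne0$, with $\gamma'(|x_0|)\ne0$. Let $\varphi$ be smooth near $x_0$, with $\varphi(x_0)=x_0$, and assume that $(\nabla V)\circ\varphi$ is a gradient. Then $\varphi$ is affine near $x_0$.
\end{lemm}

\begin{proof}
Fix $x$ near $x_0$ and choose axes so that $\varphi(x)=re_1$ with $r>0$. At this point
$$D^2V^a=\gamma'(e_a\otimes e_1+e_1\otimes e_a)\quad(a\ge2),\qquad D^2V^1=\gamma'I+(\gamma'+r\gamma'')e_1\otimes e_1.$$
With $p_k=\nabla\varphi_k(x)$, the vanishing of the curl reads $\sum_{i,k}\partial_{ik}V^a\,e_i\wedge p_k=0$. For $a\ge2$ this is $e_a\wedge p_1+e_1\wedge p_a=0$, so $p_1$ lies in the span of $e_1$ and $e_a$. As $d\ge3$, we get $p_1=\mu e_1$, and then $p_a=\mu e_a+c_ae_1$. The equation for $a=1$ gives $c_a=0$. Hence $\nabla\varphi=\mu(x)I$ near $x_0$, and this forces $\mu$ to be constant.
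\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Let $v$ be a minimizer, extended by $U$ to $B_2$. By Proposition \ref{pcrit}, $\nabla v\in\Gamma$ a.e. in $\{v\ne0\}$, so $v$ is Lipschitz. Since $DW=Dq$ on $\Gamma$, we have $\dive DW(\nabla v)=0$ in the open set $\{v\ne0\}$. By the partial regularity theory for smooth uniformly convex integrands (see \cite{gi}), $v$ is smooth there outside a relatively closed set $\mathcal S$ of Hausdorff dimension at most $d-2$.

Let $O$ be the interior of $\{v=U\}$, and let $x_0\in B_2\setminus(K\cup\mathcal S)$ be in the closure of $O$. Then $v(x_0)=U(x_0)\ne0$, $v$ is smooth near $x_0$, and $\nabla v(x_0)=\nabla U(x_0)$. Near $x_0$, some $d$ components of $U$ form, up to a translation of the variable, a field $V$ as in Lemma \ref{lrig}. In the coordinates of the cell, we take the block $\Lambda Y$ in the interior of $M_2$ (which contains the seams), the field $(\chi^{a11})_a=u$ in $B_{2r_0}$, and the last block of $T$ elsewhere.

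By \eqref{loc1} or \eqref{loc2}, there is a smooth map $\Theta$, defined near $\nabla U(x_0)$, such that $\Theta(\nabla U(x))=x$ and such that, for $\xi\in\Gamma$, the rows of $\xi$ corresponding to $V$ are equal to $\nabla V(\Theta(\xi))$. Away from the seams $\Theta$ is a left inverse of $\nabla U$, and on a seam it is a left inverse of $\nabla V$ applied to those rows. By Lemma \ref{lrig}, $\varphi=\Theta\circ\nabla v$ is affine near $x_0$. It is the identity on $O$, hence near $x_0$. We draw two conclusions.
\begin{itemize}
\item[(1)] If $x_0$ is not on a seam, then $\nabla v=\nabla U$ near $x_0$ by \eqref{loc1}, so $x_0\in O$.
\item[(2)] If $x_0\in S_\alpha(\partial Q)$, then $v=U$ in $S_\alpha(Q)$ near $x_0$. This follows from \eqref{loc2}, because all the maps $\widehat T_j$ coincide in $Q$.
\end{itemize}

Let $R$ be one of the connected open sets $B_2\setminus Q$ or $S_\alpha(\inte Z)$. Then $O\cap R$ is closed in $R$. Indeed, a point of $\overline O\cap R$ is the center of a ball $B\subset R\cap\{v\ne0\}$. The set $B\setminus\mathcal S$ is connected, dense in $B$, and meets $O$. By (1) it is contained in $O$, so $v=U$ in $B$. Thus $v=U$ on every set $R$ that meets $O$, and in particular on $B_2\setminus Q$.

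No seam is contained in $\mathcal S$, so (2) carries the equality $v=U$ from the outer side of each seam to an open subset of the inner side. By induction on $|\alpha|$ we get $v=U$ outside $K$, and by continuity on $\partial K$. Finally, on each ball of $K$ the map $v$ has zero trace, and zero is the only minimizer with this trace. Hence $v=U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shape}]
Let $E$ and $L$ be as in the proof of Proposition \ref{pcrit}. Let $\vartheta$ be smooth and radial, equal to $1$ on $B_1$, positive in $B_2$, and vanishing on $\partial B_2$ with nonzero gradient. Set $u_*=\vartheta U$ and $\Xi=\nabla u_*-\nabla U$. Then $\Xi$ is smooth on $\overline D$ and vanishes on $B_1$. On $\overline D\setminus B_1$ the field $\vartheta x$ is among the components of $u_*$, so $\nabla u_*\ne0$ there.

Take a smooth $\kappa\ge0$ that vanishes exactly on $\overline B_1$, and define
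$$H_0(x,\xi)=E\big(\xi-\Xi(x)\big)+L(\xi)+\kappa(x)|\xi-\nabla u_*(x)|^2.$$
This function is smooth, equals $G+1$ for $x\in B_1$, and has $D^2_\xi H_0=D^2G(\xi-\Xi)+2\kappa I$. Also $H_0(x,0)>0$ on $\overline D$. With $\tau(x)=D_\xi H_0(x,0)$, which vanishes on $B_1$, we define $f$ by \eqref{fform}, where
$$H=H_0-\tau:\xi,\qquad w=2\kappa u_*+\dive\tau.$$
The stated bounds on $H$ follow from uniform convexity.

For $v\in W^{1,2}_0(D;\R^m)$ the integrals of $L(\nabla v)$ and of $\tau:\nabla v+v\cdot\dive\tau$ vanish. Hence
\[\begin{split}
\int_{\{v\ne0\}}f(x,v,\nabla v)\,dx={}&\int_{\{v\ne0\}}\Big[E(\nabla v-\Xi)+\kappa|\nabla v-\nabla u_*|^2\Big]dx\\
&+\int_D\kappa|v-u_*|^2\,dx-\int_D\kappa|u_*|^2\,dx.
\end{split}\]
The first two terms on the right are nonnegative and vanish for $v=u_*$. If they vanish for some $v$, then $v=u_*$ outside $B_1$ and $v$ satisfies \eqref{incl} in $B_1$. By Proposition \ref{pcrit} and Theorem \ref{main}, $v=u_*$.

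If $v$ is the state of a quasi open set $\O\subset D$, then $\F(\O)$ exceeds the left-hand side above by the integral of $H(x,0)>0$ over $\O\cap\{v=0\}$. So $\{u_*\ne0\}=D\setminus K$ is optimal, and every optimal set coincides with it up to a set of measure zero.
\end{proof}

\begin{rema}
The same domain solves the problem with integrand $f-1$ under the constraint $|\O|=|D\setminus K|$. Thus a measure constraint in place of the penalization does not restore a finite perimeter.
\end{rema}

\section{Cases when optimal domains have finite fractional perimeter}\label{sfrac}

In this section $d,m\ge1$ and $p>1$ are arbitrary. We assume only that $f$ is a Borel function and that, for some $c_0,C_0,\eps_0>0$,
\be\label{grow}
c_0\big(1+|\xi|^p\big)\le f(x,u,\xi)\le C_0\big(1+|\xi|^p\big)\qquad\hbox{whenever }|u|\le\eps_0.
\ee
The proof below combines a truncation, as in \cite{bu,bs}, with Widman's hole-filling device \cite{wi}.

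\begin{theo}\label{tfrac}
Assume \eqref{grow}. Let $\O$ solve \eqref{pb}, with $\F(\O)$ finite and attained. There is $\gamma\in(0,1)$, depending only on $p$ and $C_0/c_0$, such that
$$|\O\triangle(\O+h)|\le C|h|^\gamma\qquad\hbox{for all }h\in\R^d.$$
In particular $P_\sigma(\O)<\infty$ for every $\sigma<\gamma$.
\end{theo}

\begin{proof}
Let $u$ be a state for $\O$, and set
$$\mu(\eps)=\int_{\O\cap\{|u|\le\eps\}}\big(1+|\nabla u|^p\big)\,dx,\qquad u_\eps=\min\big\{1,(|u|/\eps-1)^+\big\}\,u.$$
We have $u_\eps=u$ on $\{|u|\ge2\eps\}$ and $|\nabla u_\eps|\le3|\nabla u|$. For $2\eps\le\eps_0$, compare $\O$ and $u$ with $\{|u|>\eps\}$ and $u_\eps$. This gives
$$c_0\,\mu(2\eps)\le3^pC_0\big(\mu(2\eps)-\mu(\eps)\big).$$
So $\mu(\eps)\le2^{-\gamma}\mu(2\eps)$, where $2^{-\gamma}=1-c_0/(3^pC_0)$. By iteration, and since $\mu$ is bounded, $\mu(\eps)\le C\eps^\gamma$ for all $\eps>0$.

The function $\theta_\eps=\min\{1,|u|/\eps\}$ satisfies $\|1_\O-\theta_\eps\|_{L^1}\le\mu(\eps)$ and $\|\nabla\theta_\eps\|_{L^1}\le\mu(\eps)/\eps$. Taking $\eps=|h|$ we obtain $|\O\triangle(\O+h)|\le3\mu(|h|)$. The last assertion follows from
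$$2P_\sigma(\O)=\int_{\R^d}|\O\triangle(\O+h)|\,|h|^{-d-\sigma}\,dh$$
and from the boundedness of $D$.
\end{proof}

\begin{rema}
The integrands of Theorem \ref{shape} satisfy \eqref{grow}, and for them $\gamma\le d-s$. So for $d\ge3$ no exponent works for all smooth uniformly convex integrands.

In our examples $m$ is large and depends on $s$, and the integrand is not explicit. Lemma \ref{lgauge} needs three independent variables. The construction therefore says nothing about $d=2$, about small values of $m>1$, or about quadratic integrands.
\end{rema}

\end{document}
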